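# A dimension-free bound and an enumeration algorithm for the deep local minimizers of nonconvex quadratic problems on a ball

Claude

*Autonomous unpublished manuscript*

**Abstract** We study a quadratic objective and $m$ arbitrary quadratic constraints on the unit ball of $\mathbb R^n$, with coefficient matrices of norm at most one. Even for $m=1$, the number of local minimizers is unbounded as $n$ grows. We show that only boundedly many are deep. For the maximum of these functions, and for their normalized exact penalty functions, at most $(600(m+2)^6/\varepsilon)^{(m+1)/2}$ local minimizers can be pairwise separated by barriers of height $\varepsilon$, in any dimension. Examples with order $\varepsilon^{-m/2}$ such minimizers show that the exponent is correct to within $1/2$. A second bound is polynomial in $m$ for fixed $\varepsilon$. We also give a deterministic algorithm, in real arithmetic, that lists a representative of every basin to additive accuracy $\varepsilon$ using $(2m/\varepsilon)^{O(m)}$ symmetric eigenvalue problems. One list solves, to that accuracy in objective and constraints, the original problem and all problems obtained by dropping constraints or making them equalities.

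**Keywords** Quadratically constrained quadratic problems · Local minimizers · Trust region subproblem · Persistent homology · Global optimization

## 1 Introduction

We are concerned with the problem

$$
\text{(P)}\qquad \min\{q_0(\mathbf x):\ q_i(\mathbf x)\le 0,\ i=1,\dots,m,\ \ \|\mathbf x\|\le 1\},
$$

where $q_0,\dots,q_m$ are quadratic functions on $\mathbb R^n$. No convexity is assumed, and the Hessians need not be related.

Without the $m$ constraints, (P) is the *trust region subproblem* (TRS). Martínez [17] proved that it has at most one local-non-global minimizer in any dimension, and that this minimizer can be computed. Bienstock and Michalka [8] and Beck and Pan [6] built global methods on this fact for ball, out-of-ball and linear constraints. Beck and Pan stated their branch and bound method for an abstract model, whose main requirement is an oracle returning all local minimizers of each equality constrained subproblem. They suggested that other families of problems might fit this model.

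The obstacle is that nothing like the theorem of Martínez holds for general Hessians. The case of a single general quadratic constraint in place of the ball has been analyzed by Wang, Song and Xia [21] and by Ai, Zhang and Yuan [3]. With the ball and one further constraint, however, the number of isolated local minimizers already grows with $n$ (see Sect. 6).

The known general results reflect this growth. Barvinok [5] bounded the Betti numbers of a set defined by $m$ quadratic inequalities by $n^{O(m)}$. The algorithms of Barvinok [4], Grigoriev and Pasechnik [13] and Bienstock [7], and the parallel algorithm of Kamminga and Rudolph [15], are polynomial for fixed $m$, with an exponent of $n$ that grows with $m$. Recently, Gay et al. [12] used a dimension-free estimate to show that related approximate feasibility problems for pure quantum states belong to QMA.

We show that the dependence on $n$ is caused entirely by shallow local minimizers. Once barriers lower than $\varepsilon$ are ignored, both parts of the theorem of Martínez have counterparts for arbitrary quadratic constraints. For data normalized as in Sect. 2, the results are as follows.

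- The number of basins of depth $\varepsilon$ of a penalty function of (P) is at most $(600(m+2)^6/\varepsilon)^{(m+1)/2}$ (Theorem 3.1). It is also at most $2(4m+12)^{625/\varepsilon^2}$ (Theorem 3.2).
- For fixed $m$, this number can be of order $\varepsilon^{-m/2}$ (Example 6.1).
- Representatives of all basins can be computed to accuracy $\varepsilon$, in real arithmetic, from $(2m/\varepsilon)^{O(m)}$ eigenvalue problems (Theorem 4.1). This gives an approximate version of the oracle of [6] for every problem (P), and a global method in which the exponent of $n$ does not depend on $m$.

The first bound combines Agrachev's duality for systems of quadrics [1,2] with the counting of long persistence intervals, as in Cohen-Steiner et al. [11] and Buhovsky et al. [10]. Only the $m+2$ smallest eigenvalues of a homogenized Lagrangian affect the basins. Each is a difference of two concave functions of the multipliers, with Lipschitz constants independent of $n$, and so cannot oscillate often.

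Section 2 describes the model. Section 3 proves the two bounds, and Sect. 4 constructs the oracle. Section 5 applies the results to (P) and to source localization. Section 6 contains the lower bounds.

**Notations** Vectors and matrices are written in boldface. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix. The closed unit ball of $\mathbb R^n$ is $B$. For a symmetric matrix $\mathbf A$, $\operatorname{ind}\mathbf A$ is the number of its negative eigenvalues. All paths are continuous.

## 2 The model

Let $m\ge1$ and $0<\varepsilon\le1$. Write

$$
q_i(\mathbf x)=\begin{pmatrix}\mathbf x\\1\end{pmatrix}^T\mathbf H_i\begin{pmatrix}\mathbf x\\1\end{pmatrix},\qquad \mathbf q=(q_0,\dots,q_m),
$$

with $\mathbf H_i$ symmetric. We study functions of the form

$$
f(\mathbf x)=\max_{\boldsymbol\lambda\in\Lambda}\ \sum_{i=0}^m\lambda_iq_i(\mathbf x),\qquad \mathbf x\in B, \tag{2.1}
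$$

under the following standing assumptions.

(1) $\|\mathbf H_i\|\le1$ for all $i$.

(2) $\Lambda$ is a nonempty compact convex subset of the $\ell_1$ unit ball of $\mathbb R^{m+1}$, contained in an affine hyperplane.

Assumption (1) can always be met by scaling, and it fixes the unit in which $\varepsilon$ is measured. It gives $|q_i|\le2$ and $|f|\le2$ on $B$. Assumption (2) covers the functions

$$
\max_{0\le i\le m}q_i,\qquad \frac{q_0+c\max\{0,q_1,\dots,q_m\}}{1+c}\quad(c>0),\qquad \frac1m\sum_{i=1}^m|q_i|.
$$

The second is the exact penalty function of (P). The third has the form of the sparse source localization objective of [6].

**Definition 2.1** A set $S\subseteq B$ is **$\varepsilon$-separated** for $f$ if every path in $B$ between distinct points $\mathbf x,\mathbf x'\in S$ contains a point where $f\ge\max\{f(\mathbf x),f(\mathbf x')\}+\varepsilon$.

For example, call a local minimizer $\varepsilon$-deep if every path from it to a better point climbs by at least $\varepsilon$. Any collection of $\varepsilon$-deep local minimizers with distinct values is $\varepsilon$-separated. The definition also handles ties and continua of minimizers. The largest size of an $\varepsilon$-separated set is what we call the number of basins of depth $\varepsilon$.

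We next homogenize. Let $N=n+2$ and $\mathbf z=(\mathbf x,\sigma,h)\in\mathbb R^N$. Define $\kappa=m+3$ symmetric matrices of norm at most one by

$$
\mathbf z^T\mathbf A_i\mathbf z=\begin{pmatrix}\mathbf x\\h\end{pmatrix}^T\mathbf H_i\begin{pmatrix}\mathbf x\\h\end{pmatrix}\ \ (0\le i\le m),\qquad \mathbf z^T\mathbf A_{m+1}\mathbf z=\|\mathbf x\|^2+\sigma^2-h^2,\qquad \mathbf A_{m+2}=\mathbf I.
$$

Put $\mathbf a(\mathbf z)=(\mathbf z^T\mathbf A_i\mathbf z)_{i=0}^{m+2}$ and

$$
\iota(\mathbf x)=\tfrac1{\sqrt2}\big(\mathbf x,\sqrt{1-\|\mathbf x\|^2},1\big),\qquad \pi(\mathbf z)=\operatorname{sgn}(h)\frac{\mathbf x}{\|(\mathbf x,\sigma)\|}\in B.
$$

The map $\pi$ is defined and continuous where $h\ne0$ and $(\mathbf x,\sigma)\ne\mathbf 0$. It is unchanged when $\mathbf z$ is multiplied by a nonzero scalar. Moreover, $\pi(\iota(\mathbf x))=\mathbf x$ and $\mathbf a(\iota(\mathbf x))=(\mathbf q(\mathbf x)/2,0,1)$.

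**Lemma 2.1**

(1) *If $\|\mathbf z\|=1$ and $|\mathbf z^T\mathbf A_{m+1}\mathbf z|<1$, then $\pi(\mathbf z)$ is defined and, for $0\le i\le m$,*
$$\big|\mathbf z^T\mathbf A_i\mathbf z-\tfrac12q_i(\pi(\mathbf z))\big|\le\sqrt2\,|\mathbf z^T\mathbf A_{m+1}\mathbf z|.$$

(2) *If $\mathbf z\in\mathbb R^N$ and $\mathbf v\in\mathbb R^{m+1}$ satisfy $\|\mathbf a(\mathbf z)-(\mathbf v/2,0,1)\|_\infty\le\eta\le1/4$, then $\pi(\mathbf z)$ is defined and $\|\mathbf q(\pi(\mathbf z))-\mathbf v\|_\infty\le8\eta$.*

*Proof* (1) After a change of sign, $\mathbf z=(\mathbf u\cos\theta,\sin\theta)$ with $\|\mathbf u\|=1$ and $0<\theta<\pi/2$. The vector $\bar{\mathbf z}=(\mathbf u,1)/\sqrt2$ satisfies $\bar{\mathbf z}^T\mathbf A_i\bar{\mathbf z}=q_i(\pi(\mathbf z))/2$. The trace norm of $\mathbf z\mathbf z^T-\bar{\mathbf z}\bar{\mathbf z}^T$ is $2|\sin(\theta-\pi/4)|\le\sqrt2|\cos2\theta|$. Finally, $\cos2\theta=\mathbf z^T\mathbf A_{m+1}\mathbf z$.

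(2) The vector $\hat{\mathbf z}=\mathbf z/\|\mathbf z\|$ satisfies $|\hat{\mathbf z}^T\mathbf A_{m+1}\hat{\mathbf z}|\le4\eta/3$ and $|\hat{\mathbf z}^T\mathbf A_i\hat{\mathbf z}-\mathbf z^T\mathbf A_i\mathbf z|\le\eta$. By part (1), $|q_i(\pi(\mathbf z))-v_i|\le2(4\sqrt2/3+2)\eta\le8\eta$. □

## 3 The main bound

Let $\Omega=\Lambda\times[-3,3]$, and for $\boldsymbol\omega=(\boldsymbol\lambda,\nu)$ put

$$\mathbf M(\boldsymbol\omega)=\sum_{i=0}^m\lambda_i\mathbf A_i+\nu\mathbf A_{m+1}.$$

By assumption (2), $\Omega$ lies in an affine space of dimension $d=m+1$. We identify this space isometrically with $\mathbb R^d$, placing the origin in $\Lambda\times\{0\}$. Then $\|\boldsymbol\omega\|\le4$ on $\Omega$, and $\mathbf M$ is affine and $\sqrt{m+2}$-Lipschitz on $\mathbb R^d$. Denote its eigenvalues by $\mu_1(\boldsymbol\omega)\le\dots\le\mu_N(\boldsymbol\omega)$.

Let $\mathbb P$ be the projective space of unit vectors of $\mathbb R^N$ modulo sign, and define on it

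$$g(\mathbf z)=\max_{\boldsymbol\omega\in\Omega}\mathbf z^T\mathbf M(\boldsymbol\omega)\mathbf z.$$

Then $g\ge-1$ and $g\circ\iota=f/2\le1$. By Lemma 2.1(1), $g\ge\frac12f\circ\pi$ wherever $\pi$ is defined. Elsewhere $g\ge2$. Hence a path on which $g<3/2$ is mapped by $\pi$ to a path on which $f\le2g$. Consequently,

$$S\text{ is }\varepsilon\text{-separated for }f\ \Longrightarrow\ \iota(S)\text{ is }\tfrac\varepsilon2\text{-separated for }g\text{ on }\mathbb P. \tag{3.1}$$

We examine $g$ at the levels

$$t_l=-2+l\delta\quad(l=0,1,2,\dots),\qquad \delta=\frac{\varepsilon}{2(d+1)}.$$

A sequence of linear maps $V_0\to V_1\to\cdots$ of vector spaces over $\mathbb Z_2$ makes $V=\bigoplus_lV_l$ a module over $\mathbb Z_2[s]$, where $s$ acts by the given maps. Let $\gamma_k(V)$ be the least number of generators of $s^kV$, possibly infinite. It counts the classes that survive $k$ steps. The following is a discrete form of the subadditivity used in [10].

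**Lemma 3.1**

(1) *If $U$ is a submodule or a quotient of $V$, then $\gamma_k(U)\le\gamma_k(V)$.*

(2) *If $U\to V\to W$ is exact, then $\gamma_{j+k}(V)\le\gamma_j(U)+\gamma_k(W)$.*

*Proof* Over a principal ideal domain, submodules and quotients of a module with $r$ generators have at most $r$ generators. This gives (1).

For (2), part (1) allows us to assume $U\subseteq V$ and $W=V/U$. Let $V'$ be generated by lifts of $\gamma_k(W)$ generators of $s^kW$. Then $s^kV\subseteq V'+U$, and so $s^{j+k}V\subseteq V'+s^jU$. □

Homology and cohomology have coefficients in $\mathbb Z_2$, and compact sets are given Čech cohomology. We use four standard facts [9,19], together with their naturality under inclusions.

- **(T1)** A continuous surjection of compact metric spaces whose fibres are compact convex sets induces an isomorphism in cohomology (Vietoris–Begle).
- **(T2)** For compact $Y\subseteq\mathbb P$, one has $H_0(\mathbb P\setminus Y)\cong H^{N-1}(\mathbb P,Y)$.
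- **(T3)** A continuous map $p:Z\to\Omega$ of compact metric spaces has a Leray spectral sequence $H^i(\Omega;R^jp_*\mathbb Z_2)\Rightarrow H^{i+j}(Z)$. The stalks of $R^jp_*\mathbb Z_2$ are the $j$th cohomology groups of the fibres.
- **(T4)** A compact subset of $\mathbb R^d$ has no cohomology in degrees $d$ and higher.

Define the modules

$$
\mathcal X=\bigoplus_lH_0(\{g<t_l\}),\qquad \mathcal W_i=\bigoplus_lH^i(\{\boldsymbol\omega\in\Omega:\mu_{i+2}(\boldsymbol\omega)\ge t_l\}),
$$

with maps induced by inclusions. We set $\mathcal W_i=0$ if $i+2>N$.

**Lemma 3.2** *Every finite $\varepsilon$-separated set $S$ satisfies $|S|\le\gamma_d(\mathcal X)$.*

*Proof* For $\mathbf z\in\iota(S)$, let $l(\mathbf z)\ge1$ be the first index $l$ with $g(\mathbf z)<t_l$. Let $[\mathbf z]$ be the class of $\mathbf z$ at that level. Since $t_{l(\mathbf z)+d}\le g(\mathbf z)+\varepsilon/2$, relation (3.1) shows that the path component of $\mathbf z$ in $\{g<t_{l(\mathbf z)+d}\}$ contains no other point of $\iota(S)$.

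Let $U\subseteq s^d\mathcal X$ be generated by the elements $s^d[\mathbf z]$. We claim that they are linearly independent in $U/sU$. Since $U$ is graded, a dependence would give a relation at a single level $l+d$. It would equate a nonempty sum of classes of points with $l(\mathbf z)=l$ to a sum of classes of points with $l(\mathbf z)<l$. This is impossible, because each point of the first sum shares its component with no other point. Thus $|S|\le\dim U/sU\le\gamma_d(\mathcal X)$. □

The next lemma moves the count to the space of multipliers. The spectral sequence in its proof is that of [1,2]. We derive it to make its compatibility with the levels explicit.

**Lemma 3.3** $\gamma_d(\mathcal X)\le1+\sum_{i=0}^{d-1}\gamma_1(\mathcal W_i)$.

*Proof* Let $Y_l=\{g\ge t_l\}$ and $\mathcal Y=\bigoplus_lH^{N-2}(Y_l)$. By (T2), the sequence of the pair $(\mathbb P,Y_l)$ gives an exact sequence

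$$\mathcal Y\to\mathcal X\to\bigoplus_lH^{N-1}(\mathbb P).$$

The last module has one generator, so $\gamma_d(\mathcal X)\le\gamma_d(\mathcal Y)+1$.

Consider the compact set

$$Z_l=\{(\boldsymbol\omega,\mathbf z)\in\Omega\times\mathbb P:\ \mathbf z^T\mathbf M(\boldsymbol\omega)\mathbf z\ge t_l\}.$$

It projects onto $Y_l$ with convex fibres, so $H^*(Y_l)\cong H^*(Z_l)$ by (T1).

Let $p$ be the projection of $Z_l$ to $\Omega$. The fibre over $\boldsymbol\omega$ deformation retracts onto the projective subspace spanned by the eigenvectors with eigenvalues at least $t_l$: shrink the remaining components to zero. Its $j$th cohomology is therefore $\mathbb Z_2$ if $\mu_{N-j}(\boldsymbol\omega)\ge t_l$, and zero otherwise. In the first case it is generated by the restriction of the generator of $H^j(\mathbb P)$.

This global class identifies $R^jp_*\mathbb Z_2$ with the constant sheaf on the closed set $\{\mu_{N-j}\ge t_l\}$, compatibly with the inclusions $Z_{l+1}\subseteq Z_l$. By (T3) we obtain a spectral sequence of $\mathbb Z_2[s]$-modules with

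$$E_2^{i,j}=\bigoplus_lH^i(\{\boldsymbol\omega\in\Omega:\mu_{N-j}(\boldsymbol\omega)\ge t_l\}).$$

The terms with $i+j=N-2$ are the modules $\mathcal W_i$, and they vanish for $i\ge d$ by (T4). Hence $\mathcal Y$ has a filtration whose $d$ successive quotients are subquotients of $\mathcal W_0,\dots,\mathcal W_{d-1}$. Lemma 3.1 gives $\gamma_d(\mathcal Y)\le\sum_i\gamma_1(\mathcal W_i)$. □

The eigenvalues are only Lipschitz, so interpolating them would require a mesh of order $\delta$. We can use a mesh of order $\sqrt\delta$ by first replacing each eigenvalue with a difference of Moreau envelopes. This regularization is known to preserve critical values [14,20]. The proof below shows that it also preserves the cohomology of the superlevel sets.

Let $L=(m+2)^{3/2}$ and $M_0=\lceil10\sqrt{dL/\delta}\,\rceil$. Divide $D=[-5,5]^d$ into $M_0^d$ equal cubes, and each cube into $d!$ simplices in the standard way. The simplices of this triangulation $\mathcal T$ have squared diameter at most $\delta/L$.

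**Lemma 3.4** *For $0\le i\le d-1$, $\gamma_1(\mathcal W_i)$ is at most the number of $i$-dimensional simplices of $\mathcal T$.*

*Proof* We may assume $i+2\le N$. Write $\mu_{i+2}=G_1-G_2$, where $G_1$ and $G_2$ are the sums of the $i+2$ and $i+1$ smallest eigenvalues. Both are concave and $L$-Lipschitz on $\mathbb R^d$, since $i+2\le m+2$. Define

$$
\tilde G_1(\boldsymbol\xi)=\max_{\boldsymbol\omega\in\Omega}\Big\{G_1(\boldsymbol\omega)-\tfrac L2\|\boldsymbol\omega-\boldsymbol\xi\|^2\Big\},\qquad
\tilde G_2(\boldsymbol\xi)=\max_{\boldsymbol\omega\in\mathbb R^d}\Big\{G_2(\boldsymbol\omega)-\tfrac L2\|\boldsymbol\omega-\boldsymbol\xi\|^2\Big\}.
$$

Each $\tilde G_k$ is concave. Each $\tilde G_k+\frac L2\|\cdot\|^2$ is convex, being a maximum of affine functions. Therefore

$$\Phi(\boldsymbol\omega,\boldsymbol\xi)=G_1(\boldsymbol\omega)-\tfrac L2\|\boldsymbol\omega-\boldsymbol\xi\|^2-\tilde G_2(\boldsymbol\xi)$$

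is concave in each argument separately on $\Omega\times D$.

The maximum of $\Phi$ over $\boldsymbol\omega$ is $\varphi(\boldsymbol\xi)=\tilde G_1(\boldsymbol\xi)-\tilde G_2(\boldsymbol\xi)$. Its maximum over $\boldsymbol\xi$ is $\mu_{i+2}(\boldsymbol\omega)$. Indeed, the definition of $\tilde G_2$ gives $\Phi\le G_1-G_2$. Equality holds at $\boldsymbol\xi=\boldsymbol\omega-\mathbf v/L$, where $\mathbf v$ is a supergradient of $G_2$ at $\boldsymbol\omega$. This point lies in $D$ because $\|\mathbf v\|\le L$.

Thus $\{\Phi\ge t_l\}$ projects, with compact convex fibres, onto both $\{\boldsymbol\omega\in\Omega:\mu_{i+2}\ge t_l\}$ and $\{\boldsymbol\xi\in D:\varphi\ge t_l\}$. By (T1),

$$\mathcal W_i\cong\bigoplus_lH^i(\{\boldsymbol\xi\in D:\varphi(\boldsymbol\xi)\ge t_l\}).$$

By the two convexity properties above, $\tilde G_k$ exceeds its piecewise linear interpolant on $\mathcal T$ by an amount in $[0,\delta/2]$. The interpolant $\psi$ of $\varphi$ therefore satisfies $|\varphi-\psi|\le\delta/2$, and

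$$\{\varphi\ge t_{l+1}\}\subseteq\{\psi\ge t_l+\delta/2\}\subseteq\{\varphi\ge t_l\}.$$

Hence multiplication by $s$ on $\mathcal W_i$ factors through $\mathcal V=\bigoplus_lH^i(\{\psi\ge t_l+\delta/2\})$, so $\gamma_1(\mathcal W_i)\le\gamma_0(\mathcal V)$.

A superlevel set of $\psi$ deformation retracts onto the subcomplex spanned by the vertices it contains. So $\mathcal V$ is a subquotient of the module of $i$-cochains of these subcomplexes. That module needs at most one generator for each $i$-simplex of $\mathcal T$. □

**Theorem 3.1** *Under assumptions (1) and (2), for every $n$, every $\varepsilon$-separated set $S$ for $f$ satisfies*

$$|S|\le\left(\frac{600(m+2)^6}{\varepsilon}\right)^{(m+1)/2}.$$

*Proof* It suffices to treat finite $S$. The triangulation has $d!M_0^d$ maximal simplices, each with $2^{d+1}-1$ nonempty faces. Since $d\ge2$, Lemmata 3.2–3.4 give

$$|S|\le2^{d+1}d!\,M_0^d\le(2dM_0)^d.$$

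Now $M_0^2\le121\,dL/\delta\le242(m+2)^{7/2}/\varepsilon$. Hence $(2dM_0)^2\le968(m+2)^{11/2}/\varepsilon\le600(m+2)^6/\varepsilon$. □

### 3.1 Many constraints

When $m$ is large compared with $1/\varepsilon^2$, an elementary argument gives a better bound. It uses the progress estimate of the perceptron method [18].

**Theorem 3.2** *Under assumptions (1) and (2), for every $n$, every $\varepsilon$-separated set $S$ for $f$ satisfies $|S|\le2(4m+12)^{625/\varepsilon^2}$.*

*Proof* Let $\alpha=\varepsilon/25$. For $\|\mathbf v\|\le1$, call $\mathbf z\in\iota(S)$ *quiet at* $\mathbf v$ if $|\mathbf v^T\mathbf A_i(\mathbf z-\mathbf v)|\le\alpha$ for all $i$. We claim that distinct quiet points $\mathbf z,\mathbf z'$ satisfy

$$|(\mathbf z-\mathbf v)^T\mathbf A_i(\mathbf z'-\mathbf v)|>2\alpha\quad\text{for some }i. \tag{3.2}$$

Suppose not. Put $\mathbf w=\mathbf z-\mathbf v$ and $\mathbf w'=\mathbf z'-\mathbf v$. Consider the path $\mathbf v+c\mathbf w+c'\mathbf w'$, where $(c,c')=(\cos\theta,\sin\theta)$ and $0\le\theta\le\pi/2$. Its image under $\mathbf a$ differs from $c^2\mathbf a(\mathbf z)+c'^2\mathbf a(\mathbf z')$, in coordinate $i$, by

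$$2(c-c^2)\mathbf v^T\mathbf A_i\mathbf w+2(c'-c'^2)\mathbf v^T\mathbf A_i\mathbf w'+2cc'\,\mathbf w^T\mathbf A_i\mathbf w'.$$

This is at most $3\alpha$ in absolute value. By Lemma 2.1(2), along the projected path $\mathbf q$ stays within $24\alpha<\varepsilon$ of the segment between its end values. Since $f$ is a convex function of $\mathbf q$ and is 1-Lipschitz for $\|\cdot\|_\infty$, this contradicts separation. So (3.2) holds.

We now distribute $\iota(S)$ over a tree whose nodes are labelled by vectors of the unit ball. All points start at the root $\mathbf 0$. A node $\mathbf v$ keeps one of its quiet points $\mathbf z'$, if it has any. Every other point $\mathbf z$ at the node satisfies $\mathbf u^T(\mathbf z-\mathbf v)>\alpha$ for one of at most $4\kappa$ vectors

$$\mathbf u=\pm\mathbf A_i\mathbf v,\qquad \mathbf u=\pm\tfrac12\mathbf A_i(\mathbf z'-\mathbf v),$$

all of norm at most one. Send $\mathbf z$ to the child labelled by the projection of $\mathbf v+\alpha\mathbf u$ onto the unit ball.

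The squared distance from $\mathbf z$ to its label starts at $1$ and drops by at least $\alpha^2$ at each move. So every point is kept at depth at most $1/\alpha^2$. There are at most $2(4\kappa)^{1/\alpha^2}$ such nodes, and each keeps at most one point. □

## 4 The inner oracle for general quadratic constraints

We now compute the basins. The object we construct depends only on $\mathbf q$, so it serves every choice of $\Lambda$ at once.

**Definition 4.1** A finite set $C\subseteq B$ is an **$\varepsilon$-candidates set** if every $\mathbf x\in B$ is joined to a point of $C$ by a path in $B$ along which $\|\mathbf q(\cdot)-\mathbf q(\mathbf x)\|_\infty\le\varepsilon$.

A stationary point lies in the kernel of a Lagrangian matrix, so it is natural to enumerate multipliers on a grid. The difficulty is that the matrix may have very many eigenvalues near zero. An approximate multiplier then says little about the point. We remove this difficulty by splitting off a part of the point that can be handled by convexity.

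### 4.1 The convex part of the image

For $\boldsymbol\lambda\in\mathbb R^\kappa$, put $\mathbf A(\boldsymbol\lambda)=\sum_{i=0}^{m+2}\lambda_i\mathbf A_i$. The last coordinate of $\mathbf p\in\mathbb R^\kappa$ is denoted by $p_*$ and the last unit vector by $\mathbf e_*$, so that $\mathbf A(\mathbf e_*)=\mathbf I$. Two vectors are *conjugate* if $\mathbf z^T\mathbf A_i\mathbf z'=0$ for all $i$. In that case $\mathbf a(\mathbf z+\mathbf z')=\mathbf a(\mathbf z)+\mathbf a(\mathbf z')$.

Fix the parameters

$$\rho=\frac\varepsilon{56},\qquad \tau=\frac{\rho^2}6,\qquad T=\Big\lceil\frac{25\kappa}{\rho^2}\Big\rceil,\qquad r=\kappa(T+3),\qquad R=\kappa r,$$

and define the closed convex cone

$$K=\{\mathbf p\in\mathbb R^\kappa:\ \boldsymbol\lambda^T\mathbf p\ge0\ \text{ whenever }\operatorname{ind}\mathbf A(\boldsymbol\lambda)\le r\}.$$

It is a finite-dimensional analogue of the joint essential numerical range, whose convexity was proved by Li and Poon [16]. Since $\mathbf I\pm\mathbf A_i\succeq\mathbf 0$, every $\mathbf p\in K$ satisfies $|p_i|\le p_*$. The cone is used only in the analysis.

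Points of $K$ can be realized approximately by the following perceptron-type procedure.

> **Procedure FILL$(\hat{\mathbf p};W)$.** The input is $\hat{\mathbf p}\in\mathbb R^\kappa$ and a set $W$ of at most four vectors in $\mathbb R^N$.
>
> (1) Set $\boldsymbol\lambda^0=\mathbf 0$.
>
> (2) For $t=1,\dots,T$, let $\mathbf z_t$ minimize $\mathbf z^T\mathbf A(\boldsymbol\lambda^{t-1})\mathbf z$ over the vectors with $\|\mathbf z\|^2\le2$ that are conjugate to $W$ and to $\mathbf z_1,\dots,\mathbf z_{t-1}$. Set $\boldsymbol\lambda^t=\boldsymbol\lambda^{t-1}+\mathbf a(\mathbf z_t)-\hat{\mathbf p}$.
>
> (3) Return $\mathbf z=T^{-1/2}\sum_t\mathbf z_t$.

Each minimization is an eigenvalue problem on a linear subspace.

**Lemma 4.1** *The output $\mathbf z$ is conjugate to $W$. If $\|\hat{\mathbf p}-\mathbf p\|\le\rho$ for some $\mathbf p\in K$ with $p_*\le2$, then $\|\mathbf a(\mathbf z)-\hat{\mathbf p}\|\le2\rho$.*

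*Proof* The first claim is immediate. At step $t$, write $\boldsymbol\lambda=\boldsymbol\lambda^{t-1}$ and $\boldsymbol\lambda^T\mathbf a(\mathbf z_t)=2\beta$, so that $\beta\le0$. The matrix $\mathbf A(\boldsymbol\lambda)-\beta\mathbf I$ is positive semidefinite on a subspace of codimension at most $r$, so its index is at most $r$. Since $\mathbf p\in K$,

$$\boldsymbol\lambda^T\mathbf p\ge\beta p_*\ge2\beta=\boldsymbol\lambda^T\mathbf a(\mathbf z_t).$$

Also $\|\mathbf a(\mathbf z_t)-\hat{\mathbf p}\|\le5\sqrt\kappa$. It follows that

$$\|\boldsymbol\lambda^t\|^2\le(\|\boldsymbol\lambda^{t-1}\|+\rho)^2+25\kappa.$$

By induction, $\|\boldsymbol\lambda^t\|\le\rho t+5\sqrt{\kappa t}$. The vectors $\mathbf z_t$ are mutually conjugate, so $\mathbf a(\mathbf z)-\hat{\mathbf p}=\boldsymbol\lambda^T/T$, where $\boldsymbol\lambda^T$ is the last iterate. The choice of $T$ completes the proof. □

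The next lemma is the key step. A small reward for moving weight into $K$ leads to a multiplier with few small eigenvalues.

**Lemma 4.2** *Let $\|\bar{\mathbf z}\|=1$ and $\mathbf b=\mathbf a(\bar{\mathbf z})$. There is a path of pairs $(\mathbf y,\mathbf p)\in\mathbb R^N\times K$, starting at $(\bar{\mathbf z},\mathbf 0)$, along which*

$$\|\mathbf a(\mathbf y)+\mathbf p-\mathbf b\|\le\rho,\qquad \|\mathbf y\|^2+p_*\le2. \tag{4.1}$$

*At its end point, the vector $\boldsymbol\lambda=\mathbf a(\mathbf y)+\mathbf p-\mathbf b$ satisfies $\mathbf A(\boldsymbol\lambda)\mathbf y=\mathbf 0$, and $\mathbf A(\boldsymbol\lambda)$ has at most $R$ eigenvalues smaller than $\tau$.*

*Proof* On $\mathbb R^N\times K$ define

$$\Theta(\mathbf y,\mathbf p)=\|\mathbf a(\mathbf y)+\mathbf p-\mathbf b\|^2-2\tau p_*,\qquad O=\{\Theta<2\tau\}.$$

Let $e=\|\mathbf a(\mathbf y)+\mathbf p-\mathbf b\|$. The last coordinate gives $\|\mathbf y\|^2+p_*\le1+e$. On $O$ we therefore have $e^2<2\tau(2+e)$. This forces $e<1$, and then $e^2<6\tau=\rho^2$. So (4.1) holds on $O$, and $O$ is bounded.

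The set $O$ is relatively open in a convex set, so its components are relatively open and path-connected. Minimize $\Theta$ over the closure of the component containing $(\bar{\mathbf z},\mathbf 0)$. The minimum is at most $0$, so the minimizer $(\mathbf y,\mathbf p)$ belongs to that component. It is thus a local minimizer on $\mathbb R^N\times K$. The first-order conditions give

$$\mathbf A(\boldsymbol\lambda)\mathbf y=\mathbf 0,\qquad (\boldsymbol\lambda-\tau\mathbf e_*)^T\mathbf p'\ge0\quad\text{for all }\mathbf p'\in K.$$

By the bipolar theorem, $\boldsymbol\lambda-\tau\mathbf e_*$ lies in the closed convex cone generated by $\{\boldsymbol\lambda':\operatorname{ind}\mathbf A(\boldsymbol\lambda')\le r\}$. By Carathéodory's theorem, it is a limit of sums of at most $\kappa$ such vectors. The index is subadditive, and an upper bound on it is preserved under limits. Hence $\operatorname{ind}(\mathbf A(\boldsymbol\lambda)-\tau\mathbf I)\le\kappa r=R$. □

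Paths of pairs can be turned into paths of vectors.

**Lemma 4.3** *Suppose a path in $\mathbb R^N\times K$ from $(\bar{\mathbf z},\mathbf 0)$ to $(\mathbf y',\mathbf p')$ satisfies $p_*\le2$ and $\|\mathbf a(\mathbf y)+\mathbf p-\mathbf b\|\le4\rho$ throughout. Let $\mathbf z'$ be conjugate to $\mathbf y'$, with $\|\mathbf a(\mathbf z')-\mathbf p'\|\le3\rho$. Then $\bar{\mathbf z}$ and $\mathbf y'+\mathbf z'$ are joined by a path along which $\|\mathbf a(\cdot)-\mathbf b\|\le7\rho$.*

*Proof* Choose successive points $(\mathbf y_j,\mathbf p_j)$, $j=0,\dots,k$, of the path, including both ends. Take them so close together that $\|\mathbf a(\mathbf w)+\mathbf p_j-\mathbf b\|\le5\rho$ for all $\mathbf w$ on the segment $[\mathbf y_j,\mathbf y_{j+1}]$.

Put $\mathbf z_0=\mathbf 0$, $\mathbf z_k=\mathbf z'$, and $\mathbf z_j=\mathrm{FILL}(\mathbf p_j;\{\mathbf y_j\})$ for the other $j$. Then $\|\mathbf a(\mathbf y_j+\mathbf z_j)-\mathbf b\|\le7\rho$ for all $j$.

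For $j<k$, let $\mathbf u=\mathrm{FILL}(\mathbf p_j;\{\mathbf y_j,\mathbf y_{j+1},\mathbf z_j,\mathbf z_{j+1}\})$. Join $\mathbf y_j+\mathbf z_j$ to $\mathbf y_{j+1}+\mathbf z_{j+1}$ by the three arcs

$$\mathbf y_j+\mathbf z_j\cos\theta+\mathbf u\sin\theta,\qquad \mathbf w+\mathbf u,\qquad \mathbf y_{j+1}+\mathbf u\cos\theta+\mathbf z_{j+1}\sin\theta,$$

where $0\le\theta\le\pi/2$ and $\mathbf w$ runs from $\mathbf y_j$ to $\mathbf y_{j+1}$.

On the middle arc, the image is $\mathbf a(\mathbf w)+\mathbf a(\mathbf u)$, which is within $7\rho$ of $\mathbf b$. On each outer arc, conjugacy makes the image a convex combination of the images of the arc's end points. □

### 4.2 The algorithm

What remains has dimension at most $R$, independent of $n$. For it we use the following result.

**Lemma 4.4** [13, Theorem 1.2] *Let $Q:\mathbb R^\ell\to\mathbb R^k$ be a quadratic map, and let $P$ be a polynomial of degree at most two on $\mathbb R^k$. A finite set meeting every connected component of $\{P\circ Q=0\}$ can be computed in $(2\ell)^{O(k)}$ arithmetic operations. Its points are represented through real roots of univariate polynomials of degree $(2\ell)^{O(k)}$.*

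For a subspace $V$ and $\mathbf c\in\mathbb R^\kappa$, let

$$Z(V,\mathbf c)=\{\mathbf w\in V:\|\mathbf a(\mathbf w)-\mathbf c\|\le\rho\}.$$

Applying Lemma 4.4 to the equation $\|\mathbf a(\mathbf w)-\mathbf c\|^2+\sigma^2=\rho^2$, with a slack variable $\sigma$, gives a point in every component of $Z(V,\mathbf c)$. These components are semialgebraic, hence path-connected.

Let $\zeta=\rho\tau/(12\kappa)$ and $\Gamma=(\zeta/\sqrt\kappa)\mathbb Z^\kappa\cap[-2,2]^\kappa$. Every point of $[-2,2]^\kappa$ is within distance $\zeta$ of $\Gamma$.

> **Algorithm LIST.** Start with $C=\emptyset$. For each $(\hat{\boldsymbol\lambda},\mathbf c,\hat{\mathbf p})\in\Gamma^3$:
>
> (1) Let $V$ be spanned by orthonormal eigenvectors for the $\min\{R,N\}$ smallest eigenvalues of $\mathbf A(\hat{\boldsymbol\lambda})$.
>
> (2) Compute points meeting all components of $Z(V,\mathbf c)$.
>
> (3) For each such point $\mathbf y'$, compute $\mathbf z'=\mathrm{FILL}(\hat{\mathbf p};\{\mathbf y'\})$. Add $\pi(\mathbf y'+\mathbf z')$ to $C$ if it is defined.

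We count operations in exact real arithmetic.

**Theorem 4.1** *Under assumption (1), Algorithm LIST returns an $\varepsilon$-candidates set of size $(2m/\varepsilon)^{O(m)}$. It uses $(2m/\varepsilon)^{O(m)}$ eigendecompositions of symmetric matrices of order at most $n+2$, $(2m/\varepsilon)^{O(m)}$ root computations for the polynomials of Lemma 4.4, and $(2m/\varepsilon)^{O(m)}n^3$ further operations.*

*Proof* The numbers $T$, $R$ and $1/\zeta$ are polynomial in $m/\varepsilon$, and $\kappa=m+3$. Hence $|\Gamma|^3$ and the cost in Lemma 4.4 are both $(2m/\varepsilon)^{O(m)}$. This gives the size and the operation counts.

For correctness, fix $\mathbf x\in B$. Apply Lemma 4.2 to $\bar{\mathbf z}=\iota(\mathbf x)$, obtaining a path with end point $(\mathbf y,\mathbf p)$ and a multiplier $\boldsymbol\lambda$. Choose $\hat{\boldsymbol\lambda}\in\Gamma$ within $\zeta$ of $\boldsymbol\lambda$. Let $V$ be the subspace of step (1), and let $\hat{\mathbf y}$ be the orthogonal projection of $\mathbf y$ onto $V$.

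We have $\|\mathbf A(\hat{\boldsymbol\lambda})-\mathbf A(\boldsymbol\lambda)\|\le\sqrt\kappa\,\zeta\le\tau/2$. So all eigenvalues of $\mathbf A(\hat{\boldsymbol\lambda})$ on $V^\perp$ are at least $\tau/2$. Since $\mathbf A(\boldsymbol\lambda)\mathbf y=\mathbf 0$,

$$\tfrac\tau2\|\mathbf y-\hat{\mathbf y}\|\le\|\mathbf A(\hat{\boldsymbol\lambda})\mathbf y\|\le2\sqrt\kappa\,\zeta.$$

For $\mathbf w$ on the segment $[\mathbf y,\hat{\mathbf y}]$, it follows that

$$\|\mathbf a(\mathbf w)-\mathbf a(\mathbf y)\|\le\sqrt\kappa\,\|\mathbf w-\mathbf y\|\,\|\mathbf w+\mathbf y\|\le12\kappa\zeta/\tau=\rho.$$

Choose $\mathbf c,\hat{\mathbf p}\in\Gamma$ within $\zeta\le\rho$ of $\mathbf a(\hat{\mathbf y})$ and $\mathbf p$, respectively. Then $\hat{\mathbf y}\in Z(V,\mathbf c)$, and step (2) finds a point $\mathbf y'$ in the same component. On that component, $\|\mathbf a(\cdot)-\mathbf a(\mathbf y)\|\le3\rho$.

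Extend the path of Lemma 4.2 by keeping $\mathbf p$ fixed and moving $\mathbf y$ first to $\hat{\mathbf y}$ and then to $\mathbf y'$. The extended path satisfies the hypothesis of Lemma 4.3. By Lemma 4.1, the vector $\mathbf z'$ of step (3) is conjugate to $\mathbf y'$ and satisfies $\|\mathbf a(\mathbf z')-\mathbf p\|\le3\rho$.

Lemma 4.3 now joins $\iota(\mathbf x)$ to $\mathbf y'+\mathbf z'$ by a path on which $\mathbf a$ stays within $7\rho$ of $(\mathbf q(\mathbf x)/2,0,1)$. By Lemma 2.1(2), $\pi$ maps it to a path from $\mathbf x$ to a point of $C$ along which $\|\mathbf q(\cdot)-\mathbf q(\mathbf x)\|_\infty\le56\rho=\varepsilon$. □

## 5 Application to constrained problems and source localization

For disjoint sets $E,I\subseteq\{1,\dots,m\}$, consider the subproblem of [6],

$$(\mathrm P_{E,I})\qquad\min\{q_0(\mathbf x):\ q_i(\mathbf x)=0\ (i\in E),\ \ q_i(\mathbf x)\le0\ (i\in I),\ \ \mathbf x\in B\}.$$

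A point of $B$ is *$\varepsilon$-feasible* if it violates each of these constraints by at most $\varepsilon$.

**Corollary 5.1** *Under assumption (1), let $C$ be the output of Algorithm LIST. The following hold for all $E$ and $I$ simultaneously.*

(1) *Every feasible point $\mathbf x$ of $(\mathrm P_{E,I})$, and in particular every local minimizer, is joined to a point of $C$ by an $\varepsilon$-feasible path on which $|q_0-q_0(\mathbf x)|\le\varepsilon$.*

(2) *If $C$ has no $\varepsilon$-feasible point, then $(\mathrm P_{E,I})$ is infeasible. Otherwise, the best $\varepsilon$-feasible point of $C$ has objective value at most $\varepsilon$ above the optimal value.*

*Proof* Part (1) follows from Definition 4.1. If the problem is feasible, apply part (1) to a global minimizer to obtain part (2). □

The guarantee in part (2) is of the same kind as that of Bienstock [7]. His algorithm is polynomial in $\log(1/\varepsilon)$, with an exponent of $n$ that depends on $m$. Here the exponent of $n$ is fixed, and the exponent of $1/\varepsilon$ is linear in $m$.

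The counting bounds can also be stated without a penalty function. Let $\mathcal N(m,\varepsilon)$ be the smaller of the bounds in Theorems 3.1 and 3.2.

**Corollary 5.2** *Under assumption (1), let $S$ be a set of feasible points of (P). Suppose that every path in $B$ between distinct $\mathbf x,\mathbf x'\in S$ contains a point where either $q_i\ge\varepsilon$ for some $i\ge1$, or $q_0\ge\max\{q_0(\mathbf x),q_0(\mathbf x')\}+\varepsilon$. Then $|S|\le(9/\varepsilon)\,\mathcal N(m,\varepsilon/6)$.*

*Proof* Cover $[-2,2]$ by at most $9/\varepsilon$ intervals $(\theta-\varepsilon/2,\theta]$ with $|\theta|\le2$. For each interval, the function $f=\frac13\max\{q_0-\theta,q_1,\dots,q_m\}$ satisfies assumptions (1) and (2).

The points of $S$ whose objective value lies in the interval have $f\le0$. Every path between two of them reaches $f\ge\varepsilon/6$. So they form an $\varepsilon/6$-separated set. □

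In particular, for normalized ball, out-of-ball and linear constraints, the number of basins of a fixed depth is polynomial in the number of constraints, although the tree of [6] can have exponentially many nodes.

Finally, let $F$ be any function on $\mathbb R^{m+1}$ that is 1-Lipschitz for $\|\cdot\|_\infty$. By Definition 4.1, the best point of $C$ minimizes $F(\mathbf q(\mathbf x))$ over $B$ to within $\varepsilon$. For a source known to lie in $B$, take suitably scaled residuals

$$q_i(\mathbf x)=(\mathbf x-\mathbf s_i)^T\mathbf D_i(\mathbf x-\mathbf s_i)-d_i^2.$$

The model of [6] has $\mathbf D_i=\mathbf I$ and the absolute value loss. The list $C$ allows a different metric $\mathbf D_i$ at each sensor, and it also handles nonconvex losses such as truncated absolute values.

## 6 Examples with many deep local minimizers

**Example 6.1** Let $J\ge1$ be an integer and $c=1/(4\sqrt m)$. Divide $[c,2c]^m$ into $J^m$ equal cells, and let $G$ be the set of their centres. Every point of this cube has norm at most $1/2$.

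The variables are $\mathbf x=(\mathbf u,\mathbf w)\in\mathbb R^G\times\mathbb R^m$. With $\theta_{\mathbf p}=u_{\mathbf p}^2/(1-\|\mathbf p\|^2)$, define

$$q_0=\sum_{\mathbf p\in G}\theta_{\mathbf p}\|\mathbf p\|^2-\|\mathbf w\|^2,\qquad q_i=w_i-\sum_{\mathbf p\in G}\theta_{\mathbf p}p_i,\qquad f=\max_{0\le i\le m}q_i.$$

Assumptions (1) and (2) hold. For $\mathbf p\in G$, let $\mathbf x^{\mathbf p}$ have $\mathbf w=\mathbf p$, $u_{\mathbf p}=\sqrt{1-\|\mathbf p\|^2}$, and all other entries zero. Then $\|\mathbf x^{\mathbf p}\|=1$ and $\mathbf q(\mathbf x^{\mathbf p})=\mathbf 0$.

Expanding gives the identity

$$\sum_{\mathbf p}\theta_{\mathbf p}\|\mathbf p-\mathbf w\|^2=(1+\|\mathbf w\|^2)\,q_0+2\sum_{i=1}^mw_iq_i+\|\mathbf w\|^2(\|\mathbf x\|^2-1). \tag{6.1}$$

For $\mathbf x\in B$ with $\mathbf w\in[c,2c]^m$, it shows that $f\ge0$ and that the left side is at most $3\sqrt m\,f$. Hence each $\mathbf x^{\mathbf p}$ is a local minimizer of $f$. The same identity shows that it is a local minimizer of (P).

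A path between two of these points contains a point where $\mathbf w$ lies on the boundary of a cell. There $\mathbf w$ has distance at least $c/(2J)$ from $G$. At that point, either $f>c/2$, or

$$2c\sum_{\mathbf p}\theta_{\mathbf p}\ge w_1-q_1\ge c/2,$$

so that $\sum_{\mathbf p}\theta_{\mathbf p}\ge1/4$. In both cases,

$$f\ge\frac{c^2}{48J^2\sqrt m}=\frac1{768\,m^{3/2}J^2}.$$

Thus for every $\varepsilon\le1/(768m^{3/2})$ there is an instance with

$$\big\lfloor(768\,m^{3/2}\varepsilon)^{-1/2}\big\rfloor^m$$

local minimizers forming an $\varepsilon$-separated set. The exponent $(m+1)/2$ in Theorem 3.1 therefore cannot be lowered below $m/2$. Letting $J\to\infty$ shows that some depth threshold is necessary, even for $m=1$.

**Example 6.2** The dimension in Example 6.1 is large, but this is not essential. Take $k$ copies of that example with $m=1$, in separate variables $\mathbf x_1,\dots,\mathbf x_k$. Let $f$ be the maximum of the $3k$ functions

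$$\tfrac1kq_0(\sqrt k\,\mathbf x_j),\qquad \tfrac1kq_1(\sqrt k\,\mathbf x_j),\qquad \|\mathbf x_j\|^2-\tfrac1k\qquad(j=1,\dots,k).$$

The assumptions hold with $m=3k-1$ and $n=k(J+1)$. The $J^k$ points whose blocks have the form $\mathbf x^{\mathbf p}/\sqrt k$ lie in $B$ and have $f=0$.

Apply (6.1) to a rescaled block $\sqrt k\,\mathbf x_j$ whose coordinate $w$ lies in $[1/4,1/2]$. The right side is at most $(1+2w+2w^2)kf\le3kf$. The argument of Example 6.1 then shows that the $J^k$ points are $\varepsilon$-separated for $\varepsilon=1/(768kJ^2)$.

No two of them can be joined to the same member of an $\varepsilon/2$-candidates set. For fixed $m=3k-1$, such a set therefore needs $\Omega(\varepsilon^{-(m+1)/6})$ points, although $n=O(\varepsilon^{-1/2})$. So in Theorem 4.1 the exponent of $1/\varepsilon$ must grow linearly with $m$, even if any fixed power of $n$ is allowed.

**Concluding remarks** For fixed $m$, the largest number of basins of depth $\varepsilon$, over all dimensions, lies between constant multiples of $\varepsilon^{-m/2}$ and $\varepsilon^{-(m+1)/2}$. We have not closed this gap. The tolerances are additive and refer to normalized data, so the results do not improve the cost of solving the problem of [6] exactly. Algorithm LIST has large constants, and we have not implemented it or analyzed its bit complexity.
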